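# The Limits of Delegation to a Random Committee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee of $k$ voters is drawn by lot to decide $m$ binary issues. Each voter sees her own preferences and those of the members, and gives every member a nonnegative score. The committee then decides each issue by a majority weighted by the total scores. We ask how close such delegation can come to the optimal social cost, in the worst case over populations and preferences.

For $2\le m\le\log_2 k$, the best approximation ratio is $1+2^{m/2+o(m)}/k$. In particular, the exponential convergence in $k$ that Meir, Sandomirskiy and Tennenholtz proved for i.i.d. issues is unattainable for general preferences, already on two issues. As $k\to\infty$, the best delegation rule has asymptotically the same relative excess cost as the unweighted committee, about $0.34/\sqrt k$, if and only if $m/\log k\to\infty$.

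In contrast, nonnegative weights computed centrally from the distances between voters give the same committee a ratio of $1+O(m^{3/2}/k)$.

## 1 Introduction

Can a population improve the decisions of a randomly drawn committee by choosing how much each member's vote counts? If so, for how long an agenda?

Meir, Sandomirskiy and Tennenholtz (2021), henceforth MST, studied committees that decide binary issues for a population. They showed that *$k$-sortition*, a majority vote among $k$ random voters, is within a factor $1+\Theta(1/\sqrt k)$ of the optimal social cost. They then let each voter delegate to her nearest member. On a fixed number of i.i.d. issues, this makes the ratio exponentially close to $1$. On unboundedly many issues, it leaves the ratio at least $9/8$.

Nearest-member delegation is one procedure among many. A voter could spread her weight smoothly, as MST suggest. She could also rank the members, approve some of them, or abstain when none resembles her. MST prove that no distance-based rule with issue-wise voting beats sortition, but their hard profile has $n!$ issues for $n$ voters. They name delegation with few issues as their main direction for further work.

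We optimize over all the procedures above at once. Delegation turns out to give an asymptotic advantage over sortition exactly when the number of issues is at most logarithmic in the size of the committee.

### 1.1 Our results

In a *delegation rule*, the committee is uniformly random. Each voter's nonnegative scores may depend arbitrarily on her own preferences and on the members' preferences, but on nobody else's. The same weights are used on every issue. Let $1+\Delta(k,m)$ be the best worst-case approximation ratio of such a rule on $m$ issues.

For $2\le m\le\log_2k$ we prove
$$\Delta(k,m)=\frac{2^{m/2+o(m)}}{k}$$
(Theorem 1). The upper bound comes from a simple rule. A voter delegates to members who share her views. If there are none, she delegates to members whose views nobody else on the committee shares.

Sortition has ratio $1+(c_*+o(1))/\sqrt k$, where $c_*\approx0.34$. Our main result (Theorem 2) is that, as $k\to\infty$,
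$$\sqrt k\,\Delta(k,m)\to c_*\quad\Longleftrightarrow\quad \frac m{\log k}\to\infty .$$
Beyond logarithmically many issues, therefore, no delegation rule improves even the leading constant of sortition.

This is not for lack of good weights. A planner who knows the distances between voters can weight the same random committee so that its ratio is $1+O(m^{3/2}/k)$ (Proposition 3). At $m=\lceil\log^2k\rceil$, for instance, the planner's excess cost is at most $k^{-1+o(1)}$, while that of every delegation rule is at least $(c_*-o(1))k^{-1/2}$.

**Structure of the paper.** Section 2 sets up the model. Section 3 treats few issues, Section 4 locates the threshold, and Section 5 considers centrally computed weights. Section 6 discusses limitations. The main text contains proof sketches, and Appendices A, B and C contain the full proofs.

### 1.2 Related literature

The model and the benchmark come from MST. Caragiannis, Micha and Peters (2024) and Brustle et al. (2025) bound the panel size needed for good decisions in other metric settings. Their panels are not reweighted by the electorate.

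**Delegation.** Cohensius et al. (2017) analyze nearest-proxy delegation to a random sample. They find large gains on an interval and concentration of power on many binary issues. Pivato and Soh (2020) give distributional conditions under which a weighted committee agrees with the referendum. Anshelevich et al. (2021) and Amanatidis et al. (2023) study the limits of proxy voting when a designer positions the proxies. Abramowitz and Mattei (2019) let voters change the weights issue by issue, which our model excludes.

To our knowledge, the only earlier lower bound for a general family of weighting schemes in this model is MST's Theorem 5. That theorem is exact and allows the committee to be selected using distances. Ours is asymptotic and concerns committees drawn by lot. In return, it allows scores that are not distance-based, and it identifies the order of the number of issues required. By Proposition 3, no lower bound for all distance-based rules could yield it.

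**Techniques.** Our rule combines post-stratification (Holt and Smith, 1979) with the Good–Turing estimate of unseen mass (Good, 1953). The lower bounds use ideas from the study of threshold gates with large weights. These are the ill-conditioned matrices of Håstad (1994) and Alon and Vũ (1997), and chains of inequalities tested with random signs, in the spirit of Goldmann, Håstad and Razborov (1992). The constant $c_*/2\approx0.17$ is familiar from minimax-regret testing (see Tetenov, 2012). Proposition 3 analyzes a form of calibration weighting (Deville and Särndal, 1992) by the sampling argument of Gärtner and Welzl (2001).

## 2 The model

There are $n\ge k$ voters and $m$ issues. Voter $i$ has preferences $x_i\in\{\pm1\}^m$, and $X=(x_i)_{i\in[n]}$ is the profile. The *margin* of issue $e$ is $M_e=\sum_i x_{ie}$.

The social cost of an outcome $z\in\{\pm1\}^m$ is its total Hamming distance to the voters. Thus
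$$\mathrm{SC}(z)=\sum_e\frac{n-z_eM_e}2,\qquad \mathrm{OPT}=\min_z\mathrm{SC}(z)=\sum_e\frac{n-|M_e|}2\le\frac{nm}2 .$$
The *regret* $\mathrm{SC}(z)-\mathrm{OPT}$ is the sum of $|M_e|$ over the issues decided against the majority.

The approximation ratio $\mathrm{AR}_m(f)$ of a randomized rule $f$ is the supremum of $\mathbb E[\mathrm{SC}(f(X))]/\mathrm{OPT}$ over all $n\ge k$ and all profiles with $m$ issues. Here $0/0=1$, and a positive number divided by $0$ is $\infty$.

**Definition 1 (delegation rules).** A delegation rule proceeds as follows.

1. It draws a pair $(C,\omega)$ independently of the profile. The committee $C$ is a uniformly random $k$-subset of $[n]$, and $\omega$ is an arbitrary random seed.
2. Each voter $i$ gives each member $c\in C$ a score $W_{ic}\ge0$. The score is an arbitrary function of $n$, $i$, $c$, $C$, $\omega$, $x_i$ and the members' preferences $X|_C$.
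3. Member $c$ receives weight $w_c=\sum_iW_{ic}$. Issue $e$ is decided by the sign of the *weighted margin* $S_e=\sum_{c\in C}w_cx_{ce}$. Ties are broken by a fair coin.

We write $\Delta(k,m)=\inf_f\mathrm{AR}_m(f)-1$, where the infimum is over delegation rules.

A voter's scores need not sum to one, so the definition covers abstention, approval, Borda and range scores. Our upper bounds use only rules in which every voter distributes exactly one unit.

**Example 1 (sortition).** Equal scores give $k$-sortition. Let $\Phi$ be the standard normal distribution function and put
$$c_*=\max_{t>0}\,2t\,\Phi(-t)\approx0.34 .$$
For every $m$, the ratio of $k$-sortition is $1+(c_*+o(1))/\sqrt k$. This is a routine normal approximation, included in Appendix B.1.

One might expect delegation to fail as soon as voters have no nearby members. The next example shows that this is false.

**Example 2 (damped delegation).** Suppose that the origin lies in the interior of the convex hull of the members' vectors. Then there is $\rho>0$, depending only on $X|_C$, such that every voter can split her unit so that $\sum_cW_{ic}x_c=\rho x_i$. It follows that $S_e=\rho M_e$ for every issue. The committee reproduces the referendum, however far the voters are from its members.

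Our hard profiles will have to prevent this damping. We construct them at random and use the following observation.

**Lemma 1.** Suppose that some distribution over profiles with $n\ge k$ voters and $m'\le m$ issues gives every delegation rule expected regret at least $\mathcal R$. Then $\Delta(k,m)\ge 2\mathcal R/(nm')$.

*Proof.* Append $m-m'$ unanimous issues. A rule for the padded profiles induces a rule for the original ones, with no larger regret. So some padded profile has expected regret at least $\mathcal R$, and its optimal cost is at most $nm'/2$. ∎

## 3 With few issues, stratified delegation is nearly optimal

MST's Proposition 3 gives exponential convergence in $k$ for a fixed number of i.i.d. issues. Without a restriction on preferences, no delegation rule achieves this.

**Example 3 (two issues).** Let $k$ voters hold $(+1,-1)$, let $k$ hold $(-1,+1)$, and let one hold $(+1,+1)$. Both margins equal $1$, and $\mathrm{OPT}=2k$. With probability more than $1/2$, the last voter is not a member. Then $S_1=-S_2$ whatever the weights, so the conditional expected regret is $1$. Padding gives $\Delta(k,m)\ge1/(4k)$ for all $m\ge2$.

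For fixed $m$, the following rule matches this order.

**Definition 2 (stratified delegation with parameter $b\le m$).** Choose a uniformly random set $J$ of $b$ issues. A *stratum* consists of all voters with a given pattern of preferences on $J$.

Fill $k$ *seats* with independent uniformly random voters. If some voters are drawn repeatedly, complete the committee with uniformly random additional members, who get weight zero. The resulting committee is uniformly distributed.

Each voter splits one unit equally among the seats of her stratum. If her stratum has no seat, she splits it equally among the *singleton* seats, those that are the only seat of their stratum. If there are no singleton seats, she splits it equally among all seats.

The singleton seats need not resemble any particular unrepresented voter. By the Good–Turing principle, however, they resemble the unrepresented voters in aggregate.

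**Theorem 1.** There is a function $\varphi(m)=o(m)$ such that, for all $k$ and $m$ with $2\le m\le\log_2k$,
$$\frac{2^{m/2-\varphi(m)}}{k}\ \le\ \Delta(k,m)\ \le\ O\!\left(\frac{2^{m/2}}k\right).$$
The implied constant is absolute.

*Proof sketch (see Appendix A).* Stratified delegation with $b=m$ estimates every $M_e/n$ with mean squared error $O(2^m/k^2)$. This leads to the upper bound.

For the lower bound, we take $d=m-o(m)$ *test issues*. Each ordinary voter supports exactly half of them, and a tiny special group supports all of them. The sum of the weighted test margins is then $d$ times the weight of the special group.

The remaining $o(m)$ *control issues* come from an ill-conditioned matrix. To get them right, a rule must give the special group almost its full proportional weight. This prevents the damping of Example 2.

Most voters have no exact representative, so the effect of their views on the weighted margins is damped by a factor of at most $1-2/d$. Hence a random coalition just large enough to reverse a true margin sometimes fails to reverse the weighted one. Finally, two large opposing blocs dilute the population, so that only $2^{m-o(m)}$ ordinary voters are expected to become members. ∎

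## 4 Beyond logarithmically many issues, sortition is asymptotically optimal

The upper bound of Theorem 1 reaches the order $1/\sqrt k$ at $m=\log_2k$. Delegation keeps a constant-factor advantage while $m=O(\log k)$, and then loses it.

**Theorem 2.** Let $k\to\infty$ and $m=m(k)$.

(a) For every such sequence,
$$\sqrt k\,\Delta(k,m)\le c_*\max\Big\{0,\,1-\frac{\log_2k}m\Big\}+o(1).$$

(b) If $m/\log k\to\infty$, then $\sqrt k\,\Delta(k,m)\ge c_*-o(1)$.

**Corollary 1.** The quotient $\Delta(k,m)/\big(\mathrm{AR}_m(k\text{-sortition})-1\big)$ tends to $1$ if and only if $m/\log k\to\infty$.

*Proof sketch of Theorem 2 (see Appendix B).* For (a), we stratify on slightly fewer than $\log_2k$ random issues, or on all issues if there are fewer. These are decided almost perfectly, and the others retain the asymptotic guarantee of sortition.

For (b), voters hold independent opinions on $d\gg\log k$ topics. Each topic has a hidden bias $\pm\varepsilon$, where $\varepsilon=t/\sqrt k$. A typical voter has correlation only $O(\sqrt{\log k/d})$ with even her best representative. We deduce that reversing the bias of a typical topic among the non-members moves its weighted margin by only $o(\varepsilon)$ times the total weight. The non-members therefore matter only if the weighted margin is extremely close to zero, as it is in Example 2.

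To rule this out, we put each topic to the vote in many versions, which differ only in the positions of a few tiny factions. A further set of control issues forces many of these factions to carry a share $\Omega(\varepsilon)$ of the weight. By the Littlewood–Offord inequality, few versions can then be nearly tied. The remaining versions are effectively decided from the members' own opinions. With only those $k$ opinions, the error probability is at least $\Phi(-t)-o(1)$. ∎

## 5 Centrally computed weights do much better

In the range $\log k\ll m\ll k^{1/3}$, Theorem 2(b) reflects the cost of having each voter choose her scores separately.

**Proposition 3.** Draw $C$ uniformly. Choose nonnegative weights summing to $1$ that minimize
$$\Big\|\sum_{c\in C}w_cx_c-\frac1n\sum_{i}x_i\Big\|_2,$$
and decide each issue by weighted majority. The weights can be computed from the pairwise Hamming distances between voters, and the rule satisfies $\mathrm{AR}_m\le1+24m^{3/2}/k$.

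*Proof sketch (see Appendix C).* The weighted mean is the projection of the population mean onto the members' convex hull. At most $m+1$ members determine it. Hence, in expectation, only a fraction $(m+1)/(k+1)$ of the voters can lie beyond the supporting hyperplane, and they account for the whole error. ∎

## 6 Discussion

In the worst case, delegation to a random committee helps only on short agendas. This does not depend on voters behaving naively. Our lower bounds allow the scores to be tailored to the distribution from which the profile is drawn.

The restrictions of Definition 1 do matter. We do not cover issue-specific weights or quotas, negative scores, or communication among voters. The bounds also take the worst population size and use specially designed profiles. Example 2 shows that delegation can do far better on others.

Two quantitative gaps remain. One is the factor $2^{o(m)}$ in Theorem 1. The other is the asymptotic value of $\sqrt k\,\Delta(k,m)$ when $m/\log_2k$ tends to a constant larger than $1$.

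## A Proofs for Section 3

### A.1 The upper bound

Consider stratified delegation with $B=2^b$. Fix the profile, the set $J$ and an issue $e$. Let $\mu=M_e/n$, and let $q=(1-|\mu|)/2$ be the share of the minority.

Let $\xi_s$ be the vote of seat $s$ on $e$, and let $v_s$ be the weight of that seat divided by $n$. Then $\sum_sv_s=1$, and the decision is the sign of $\nu=\sum_sv_s\xi_s$.

**Lemma 2.** Assume $B\le k/100$.

(i) We have $\nu-\mu=\frac1k\sum_s\zeta_s+\rho$, where $\mathbb E\rho^2=O(B/k^2)$. The $\zeta_s$ are i.i.d. and centered, with $|\zeta_s|\le2$ and variance at most $1$. They vanish if $e\in J$.

(ii) If $q\le1/4$, the minority wins with probability $O(q/k)$.

*Proof.* (i) For a nonempty stratum $a$, let $p_a$ be its population share, $\mu_a$ its mean vote on $e$, and $N_a$ its number of seats. Put
$$D_a=p_a\mathbf 1[N_a=0]-\tfrac1k\mathbf 1[N_a=1].$$
For $a\ne a'$, write $h=p_a+p_{a'}$. The multinomial formula gives
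$$\mathbb ED_a^2=p_a^2(1-p_a)^k+\tfrac1kp_a(1-p_a)^{k-1}=O(k^{-2}),$$
$$\mathbb ED_aD_{a'}=p_ap_{a'}(1-h)^{k-2}\big(h^2-\tfrac1k\big).$$
The absolute values of the cross terms sum to at most
$$\max_{h\in[0,1]} h^2(1-h)^{k-2}+\frac1k\Big(\sum_ap_a\exp(-(k-2)p_a)\Big)^2=O(B/k^2),$$
because the inner sum is at most both $1$ and $B/(k-2)$. Hence, for any fixed numbers $g_a\in[-1,1]$,
$$\mathbb E\Big(\sum_ag_aD_a\Big)^2=O(B/k^2).\tag{1}$$

Let $D=\sum_aD_a$. For a seat $s$ in stratum $a$, put
$$u_s=\frac{p_a}{N_a}+\frac{\mathbf 1[N_a=1]}k,\qquad \zeta_s=\xi_s-\mu_a .$$
The $\zeta_s$ have the stated properties. By Definition 2, $\sum_s|v_s-u_s|=|D|$. Also $\sum_su_s=1-D$. Direct substitution gives the decomposition in (i), with
$$\rho=\sum_s(v_s-u_s)\xi_s-\sum_a\mu_aD_a+\sum_s\big(u_s-\tfrac1k\big)\zeta_s .$$

The first two sums have second moment $O(B/k^2)$ by (1). Given the strata of all seats, the $\zeta_s$ are independent and centered, with variance at most $1$. So the third sum has second moment at most
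$$\mathbb E\sum_s\big(u_s-\tfrac1k\big)^2=\mathbb E\sum_su_s^2-\frac1k+\frac{2\,\mathbb ED}k.\tag{2}$$

For integers $N\ge1$ we have $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$. Since $N_a$ is binomial, this gives
$$\mathbb E\frac{\mathbf 1[N_a\ge1]}{N_a}\le\frac1{kp_a}+\frac3{k^2p_a^2}.$$
Moreover, $p_a\mathbb P(N_a=1)=O(1/k)$. Therefore
$$\mathbb E\sum_su_s^2=\mathbb E\sum_{a:N_a\ge1}\frac{p_a^2}{N_a}+\mathbb E\sum_{a:N_a=1}\Big(\frac{2p_a}k+\frac1{k^2}\Big)\le\frac1k+O(B/k^2).$$
Together with (1), this shows that (2) is $O(B/k^2)$.

(ii) Let $\tau=\frac12\sum_a|p_a-N_a/k|$. We have $\sum_s|v_s-1/k|\le2\tau$, so the weight of any set of seats exceeds its share of the seats by at most $\tau$. If the minority wins, then either it holds at least $3k/8$ seats, or it holds some seat and $\tau\ge1/8$.

The first event has probability at most $64q/k$, by Chebyshev's inequality.

For the second event, note that $\tau$ is the largest excess of seat share over population share among the at most $2^B$ sets of strata. Conditionally on the occupant of any one seat, Hoeffding's inequality gives $\mathbb P(\tau\ge1/8)\le2^B\exp(1/2-k/32)$. A union bound over seats bounds the second event by $kq\,2^{k/100}\exp(1/2-k/32)=O(q/k)$. ∎

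*Proof of the upper bound in Theorem 1.* Regret and optimal cost are both sums over issues, so it suffices to bound their quotient on each issue. Unanimous issues contribute nothing. On any other issue the quotient is
$$\frac{2|\mu|}{1-|\mu|}\,\mathbb P(\text{the minority wins}).\tag{3}$$

Assume $B\le k/100$. If $|\mu|\ge1/2$, then (3) is $O(1/k)$ by Lemma 2(ii). If $|\mu|<1/2$ and $e\in J$, then (3) is at most
$$4|\mu|\,\mathbb P(|\rho|\ge|\mu|)\le4\,\mathbb E|\rho|=O(\sqrt B/k).$$

Taking $b=m$ proves the bound when $2^m\le k/100$. Otherwise $1/\sqrt k\le10\cdot2^{m/2}/k$, and $k$-sortition suffices, since its ratio is $1+O(1/\sqrt k)$ by MST's Theorem 2. ∎

### A.2 The lower bound

We use the theorem of Alon and Vũ (1997): the largest absolute value of an entry in the inverse of an invertible $r\times r$ zero–one matrix is $r^{(1/2+o(1))r}$.

**Lemma 3.** For each $r\ge2$ there is a matrix $K\in\{\pm1\}^{r\times(2r-1)}$ such that
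$$\gamma_r:=-\max_p\min_e\sum_{h=1}^rp_hK_{he}$$
is positive and equals $r^{-(1/2+o(1))r}$. The maximum is over probability vectors $p$.

*Proof.* Take an extremal zero–one matrix $A$ of order $r-1$, and form the sign matrix
$$H=\begin{pmatrix}1&\mathbf 1^{\top}\\ \mathbf 1&\mathbf 1\mathbf 1^{\top}-2A\end{pmatrix}.$$
It is invertible, and the lower right block of its inverse is $-A^{-1}/2$. So some row $u$ of $H^{-1}$, say row $e_0$, has $\|u\|_1\ge r^{(1/2+o(1))r}$. After negating suitable rows of $H$, we may assume $u\ge0$.

Write $H_e$ for column $e$ of $H$. The columns of $K$ are $-H_{e_0}$ and both of $\pm H_e$ for every $e\ne e_0$. The choice $p=u/\|u\|_1$ shows that $\gamma_r\le1/\|u\|_1$.

Suppose a probability vector had nonnegative inner product with every column of $K$. It would be orthogonal to all $H_e$ with $e\neq e_0$, and so would equal $u/\|u\|_1$. But that vector has negative inner product with $-H_{e_0}$. Hence $\gamma_r>0$.

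Finally, $-\gamma_r$ is the value of a linear program with $r+1$ variables and coefficients in $\{0,\pm1\}$. Cramer's rule at an optimal vertex and Hadamard's inequality give $\gamma_r\ge(r+1)^{-(r+1)/2}$. ∎

*Proof of the lower bound in Theorem 1.* By Example 3, we may assume that $m$ exceeds any fixed constant.

**Parameters.** Let $r$ be the least integer with $\gamma:=\gamma_r\le2^{-m/2}$. Then $r=O(m/\log m)$ and $\gamma=2^{-m/2-o(m)}$. Let $p$ attain the maximum in Lemma 3. Let $d$ be the largest multiple of $4$ not exceeding $m-4r$, and put
$$\eta=\frac1{8d},\qquad N=\lceil\gamma^{-2}\rceil,\qquad\kappa=\frac{\eta^22^d}{12d},\qquad a=\lceil(1+\eta)\gamma N\rceil .$$
Then $N\ge2^m$ and $\sqrt N\le\gamma N\le\sqrt N+1$. In particular, $a\le(1+2\eta)\sqrt N$.

**The profile.** There are $N$ *ordinary* voters, $a$ *special* voters, and two *blocs* of $\lceil kN/(2\kappa)\rceil$ voters each. Both $k$ and $N$ are at least $2^m\ge\kappa$, so $k\le n=O(kN/\kappa)$. The expected number of ordinary members is at most $\kappa$.

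Each ordinary voter has a fixed type $h\in[r]$. The number of voters of type $h$ is within $1$ of $p_hN$.

Each column $e$ of $K$ gives two *control issues*. On both, type $h$ votes $K_{he}$ and the special voters vote $+1$. The first bloc votes $(+1,-1)$ on the pair, and the second votes $(-1,+1)$. Every control issue has margin at least $a-\gamma N-r\ge\eta\sqrt N/2$.

There are also $d$ *test issues*, divided into two equal halves. Special voters vote $+1$ on all of them. The blocs vote $y^\circ$ and $-y^\circ$, where $y^\circ$ is $+1$ on the first half and $-1$ on the second.

Each ordinary voter $i$ independently draws her test votes $y_i$ uniformly from the set $Y$ of sign vectors that sum to zero on each half. We have $|Y|=\binom{d/2}{d/4}^2\ge2^d/d$. Every vector in $Y$ is orthogonal to both $\mathbf 1$ and $y^\circ$.

**Conditioning.** Fix a delegation rule. Let $I$ be the set of ordinary non-members. Let $U\subseteq I$ consist of those $i$ for which no ordinary member has test votes $y_i$ or $-y_i$. Let $o_j$ be the sum of the ordinary members' votes on test issue $j$. Then
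$$\mathbb E(N-|U|)\le\kappa+\frac{2N\kappa d}{2^d}\le\frac{\eta^2N}4,\qquad \mathbb E\sum_jo_j^2\le d\kappa\le\frac{\eta^2N}{12}.$$
By Markov's inequality, with probability at least $1/2$,
$$|U|\ge(1-\eta)N\quad\text{and}\quad|o_j|\le\eta\sqrt N\ \text{ for all }j.\tag{4}$$

Condition on $C$, $\omega$, $X|_C$ and the unordered pairs $\{y_i,-y_i\}$ for $i\in I$. These data determine whether (4) holds, and we assume that it does.

Write $y_i=\sigma_i\hat y_i$, where $\hat y_i$ is a fixed element of the pair. The signs $\sigma=(\sigma_i)_{i\in I}$ are independent and uniform. Each voter's scores depend on at most her own sign. Hence all weights and weighted margins are affine functions of $\sigma$, and we extend them affinely to $[-1,1]^I$.

We show that the conditional expected regret is $\Omega(d^{-7}\sqrt N)$.

**Case 1: some control issue has $S_e(0)<0$.** For every $\sigma$, at least one of $S_e(\sigma)$ and $S_e(-\sigma)$ is negative. The issue is therefore decided wrongly with probability at least $1/2$, and the expected regret is at least $\eta\sqrt N/4$.

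**Case 2: every control issue has $S_e(0)\ge0$.** Let $\Gamma$ and $\Lambda$ be the total weights of the special and of the ordinary members at $\sigma=0$. Averaging the two control issues of a column cancels the blocs. The definition of $\gamma$ then gives $\Gamma\ge\gamma\Lambda$.

The test votes of every non-special voter sum to zero. Summing over the test issues gives
$$\sum_{j}S_j(0)=d\,\Gamma\ge d\gamma\Lambda.\tag{5}$$

For $i\in I$, let $\ell_i$ be the total score that $i$ gives to ordinary members, averaged over her two signs. Then $\sum_{i\in I}\ell_i\le\Lambda$. Let $t_i\in\mathbb R^d$ be the coefficient of $\sigma_i$ in the vector of weighted test margins:
$$t_{ij}=\tfrac12\sum_{c\in C}\big(W_{ic}(+1)-W_{ic}(-1)\big)x_{cj}.$$
Let $i\in U$. The inner product of $\hat y_i$ with a member's test votes has absolute value at most $d-2$ if the member is ordinary, and is zero otherwise. Since scores are nonnegative,
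$$\langle t_i,\hat y_i\rangle\le(d-2)\ell_i.\tag{6}$$

Let $A$ be a uniformly random subset of $U$ of size $s=\lceil(1+5\eta)\sqrt N\rceil$. Define $\sigma^{A,j}$ to equal $-\hat y_{ij}$ for $i\in A$ and $0$ elsewhere. This makes the voters of $A$ oppose issue $j$. By (5) and (6),
$$\sum_jS_j(\sigma^{A,j})\ge d\gamma\Lambda-(d-2)\sum_{i\in A}\ell_i.\tag{7}$$

By (4), $s/|U|\le(1+8\eta)\gamma=(1+1/d)\gamma$. Thus $\mathbb E\sum_{i\in A}\ell_i\le(1+1/d)\gamma\Lambda$. By Markov's inequality, the right side of (7) is negative with probability at most $(1+1/d)(1-2/d)\le1-1/d$. (If $\Lambda=0$, it is never negative.) Consequently, some fixed test issue $j$ satisfies
$$\mathbb P_A\big(S_j(\sigma^{A,j})\ge0\big)\ge d^{-2}.$$

Let $\mathbb Q$ be the law of $\sigma=\sigma^{A,j}+\xi$, where $\xi$ is zero on $A$ and consists of independent uniform signs on $I\setminus A$. Under $\mathbb Q$ the true margin is
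$$M_j=a+o_j-s+\Xi,\qquad \Xi=\sum_{i\in I\setminus A}\xi_i\hat y_{ij}.$$
Given $A$, the variable $\Xi$ is a sum of at most $N$ fair signs. So $|\Xi|\le\eta\sqrt N$ with probability $\Omega(\eta)$, and on this event $M_j\le-\eta\sqrt N$.

This event is invariant under $\xi\mapsto-\xi$. If $S_j(\sigma^{A,j})\ge0$, then at least one of $\xi$ and $-\xi$ gives $S_j(\sigma)\ge0$. Hence the event
$$E=\{M_j\le-\eta\sqrt N\ \text{ and }\ S_j\ge0\}$$
has $\mathbb Q(E)=\Omega(d^{-3})$.

It remains to return to the uniform law $\mathbb P$ of $\sigma$. If $A'$ is an independent copy of $A$, then
$$\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\mathbb E\,2^{|A\cap A'|}\le\Big(1+\frac s{|U|}\Big)^s\le\exp(2).$$
The first inequality follows by summing $\mathbb P(Z\subseteq A)\le(s/|U|)^{|Z|}$ over all $Z\subseteq A'$.

By the Cauchy–Schwarz inequality, $\mathbb P(E)\ge\mathbb Q(E)^2/\exp(2)=\Omega(d^{-6})$. On $E$, issue $j$ is decided wrongly with probability at least $1/2$. The expected regret is therefore $\Omega(d^{-7}\sqrt N)$.

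**Conclusion.** Removing the conditioning loses a factor of at most $2$. Lemma 1 now gives
$$\Delta(k,m)=\Omega\Big(\frac{\kappa}{d^7m\,k\sqrt N}\Big)\ge\frac{2^d\gamma}{m^{O(1)}k}=\frac{2^{m/2-o(m)}}k .$$
The $o(m)$ term does not depend on $k$. ∎

## B Proofs for Section 4

### B.1 The upper bound

*Proof of Theorem 2(a).* Use stratified delegation with $b=\min\{m,\lfloor\log_2(k/\log k)\rfloor\}$, so that $B=o(k)$. By Appendix A.1, the quotient (3) is $o(k^{-1/2})$ whenever $e\in J$ or $|\mu|\ge1/2$.

For the remaining issues, put $t=|\mu|\sqrt k$. Then $\sqrt k$ times (3) is at most
$$\frac{2t}{1-|\mu|}\,\mathbb P\big(\operatorname{sign}(\mu)\sqrt k\,(\nu-\mu)\le-t\big).\tag{8}$$
We claim that (8) is at most $c_*+o(1)$, uniformly over instances. Take any sequence of instances with $k\to\infty$. Pass to a subsequence on which $t\to t_0\in[0,\infty]$ and $\operatorname{Var}\zeta_1\to\varsigma^2\le1$.

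- If $t_0=0$, then (8) tends to $0$.
- If $t_0=\infty$, then (8) is $O(1/t)$ by Lemma 2(i) and Chebyshev's inequality.
- Otherwise $\mu\to0$. By Lemma 2(i) and the central limit theorem, (8) tends to $2t_0\Phi(-t_0/\varsigma)\le c_*$. This limit is read as $0$ if $\varsigma=0$.

This proves the claim. Each issue belongs to $J$ with probability $b/m=\min\{1,(\log_2k)/m\}-o(1)$. Averaging over $J$ proves (a). ∎

The same argument justifies Example 1. There $\nu$ is the committee mean, with variance at most $(1-\mu^2)/k$. Chebyshev's inequality handles the cases $|\mu|\ge1/2$, $t\to\infty$ and $k\operatorname{Var}\nu\to0$. The normal approximation of the hypergeometric distribution handles the rest. The bound is attained asymptotically by cloning one issue with $|\mu|\sqrt k$ near the maximizer of $2t\Phi(-t)$ and letting $n\to\infty$.

### B.2 Two lemmas

The first lemma says that the non-members can barely move the weighted margin of a typical topic.

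Fix $t,R>0$, and put $\varepsilon=t/\sqrt k$ and $\delta=\varepsilon/R$. For $\theta\in\{\pm1\}^d$, let $\theta^j$ denote $\theta$ with coordinate $j$ negated. Under $\mathbb P_\theta$, the vectors $y_1,\dots,y_n\in\{\pm1\}^d$ have independent entries with $\mathbb Ey_{ij}=\varepsilon\theta_j$.

**Lemma 4.** Let $k\to\infty$, with $k\le n\le k^2$ and $d/\log k\to\infty$. Let $v_1,\dots,v_k\in\{\pm1\}^d$. For each $i$, let $\lambda_i\ge0$ and $T_i$ be functions on $\{\pm1\}^d$ such that
$$T_i(y)\in\lambda_i(y)\cdot\operatorname{conv}\{v_1,\dots,v_k\}.$$
Put $S=\sum_iT_i(y_i)$ and $\Lambda=\sum_i\lambda_i(y_i)$. Then for every $\theta$ there are numbers $\beta_j\ge0$ such that
$$\mathbb P_\theta(\theta_jS_j>\delta\Lambda)\le\mathbb P_{\theta^j}(\theta_jS_j>0)+\beta_j,\qquad\frac1d\sum_j\beta_j=o(1).$$
The $o(1)$ is uniform in $\theta$, the vectors and the functions.

*Proof.* Let $p$ and $p^j$ be the laws of one vector under $\theta$ and $\theta^j$. For a signed measure $\pi$, write $\pi(f)$ for the integral of $f$. We have
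$$\frac{p^j(y)}{p(y)}=1-\frac{2\varepsilon\theta_j}{1-\varepsilon^2}\,(y_j-\varepsilon\theta_j)=1+O(\varepsilon).\tag{9}$$

Scores are unbounded, so we treat the largest ones separately. Let $h\ge0$ be the least number such that the sets $E_i=\{y:\lambda_i(y)>h\}$ satisfy $\sum_ip(E_i)\le k^{3/4}$. Put
$$\bar\lambda_i=\min\{\lambda_i,h\},\qquad\bar\Lambda=\sum_ip(\bar\lambda_i).$$
If $h>0$, minimality gives $\sum_ip(\lambda_i\ge h)\ge k^{3/4}$. So in all cases
$$h\le k^{-3/4}\bar\Lambda.\tag{10}$$

**Step 1: expectations move little.** Let $\mathcal V=\{0,\mathbf 1,v_1,\dots,v_k\}$, and suppose that $F_i(y)\in\bar\lambda_i(y)\operatorname{conv}\mathcal V$ for all $y$. By (9), for each $i$ there are fixed signs $s_j$ such that
$$\sum_j|(p^j-p)(F_{ij})|\le3\varepsilon\,p(\bar\lambda_iY_i),\qquad Y_i(y)=\max_{v\in\mathcal V}\sum_js_jv_j(y_j-\varepsilon\theta_j).$$
Here $0\le Y_i\le2d$. Hoeffding's inequality gives
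$$p\big(Y_i>\sqrt{10d\ln k}\big)\le(k+1)k^{-5}\le2k^{-4}.$$
Summing over $i$, and using $n\le k^2$ and $h\le\bar\Lambda$, we obtain
$$\frac1d\sum_j\sum_i|(p^j-p)(F_{ij})|\le3\varepsilon\bar\Lambda\Big(\sqrt{\frac{10\ln k}d}+\frac4{k^2}\Big)=o(\varepsilon)\bar\Lambda .$$
Apply this once to $F_i=T_i\mathbf 1_{E_i^c}$ and once to $F_i=h\mathbf 1_{E_i}\cdot\mathbf 1$. It follows that the numbers
$$D_j=\sum_i\Big(|(p^j-p)(T_{ij}\mathbf 1_{E_i^c})|+h\,|p^j(E_i)-p(E_i)|\Big)$$
have average $o(\varepsilon)\bar\Lambda$.

**Step 2: large scores carry little information.** Fix $j$. Define a probability law $q_i$ to equal $p$ on $E_i$, and to equal $p^j\cdot p(E_i^c)/p^j(E_i^c)$ on $E_i^c$ when that set is nonempty.

By (9), $q_i/p=1+O(\varepsilon)$ and $|p^j(E_i)-p(E_i)|=O(\varepsilon)\min\{p(E_i),p(E_i^c)\}$. Hence
$$\chi^2(q_i\,\|\,p^j)\le O(\varepsilon^2)\,p(E_i)+\frac{(p^j(E_i)-p(E_i))^2}{p^j(E_i^c)}=O(\varepsilon^2)\,p(E_i),$$
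where the fraction is omitted if $E_i^c$ is empty.

The quantity $1+\chi^2$ is multiplicative over product measures. So the $\chi^2$-divergence of $\bigotimes_iq_i$ from $\mathbb P_{\theta^j}$ is at most $\exp(O(\varepsilon^2k^{3/4}))-1=o(1)$. Their total variation distance is therefore $o(1)$.

**Step 3: small scores add little noise.** Couple $y_i\sim p$ with $y_i'\sim q_i$ maximally, independently over $i$. The two vectors differ only when both lie in $E_i^c$. For each $y$, both $\mathbb P(y_i=y\ne y_i')$ and $\mathbb P(y_i'=y\ne y_i)$ are $O(\varepsilon)p(y)$.

Put $Z_j=\sum_i\big(T_{ij}(y_i')-T_{ij}(y_i)\big)$. On $E_i^c$ we have $|T_{ij}|\le\bar\lambda_i\le h$. This gives $|\mathbb EZ_j|\le D_j$. Together with (10), it also gives
$$\operatorname{Var}Z_j\le O(\varepsilon)\,h\bar\Lambda\le O(\varepsilon k^{-3/4})\bar\Lambda^2=o(\varepsilon^2)\bar\Lambda^2 .$$
Thus $\frac1d\sum_j\mathbb E|Z_j|=o(\varepsilon)\bar\Lambda$.

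If $h=0$, then $Z_j=0$. If $h>0$, then $\Lambda$ is at least $\sum_i\bar\lambda_i(y_i)$, which has mean $\bar\Lambda>0$ and variance at most $h\bar\Lambda\le k^{-3/4}\bar\Lambda^2$. So $\Lambda\ge\bar\Lambda/2$ with probability $1-o(1)$, and Markov's inequality applies to $|Z_j|$. In both cases,
$$\frac1d\sum_j\mathbb P(|Z_j|>\delta\Lambda)=o(1).$$

If $\theta_jS_j>\delta\Lambda$ and $|Z_j|\le\delta\Lambda$, then $\theta_j\sum_iT_{ij}(y_i')>0$. By Step 2, the probability of this last event is within $o(1)$ of $\mathbb P_{\theta^j}(\theta_jS_j>0)$. ∎

**Lemma 5.** There is a list of $O(r)$ vectors $\sigma\in\{\pm1\}^r$ such that, for every $c\in\mathbb R^r$, at least $1/8$ of them satisfy $\langle\sigma,c\rangle\le-\|c\|_\infty$.

*Proof.* A uniform $\sigma$ satisfies the inequality with probability at least $1/4$. Indeed, a largest coordinate contributes $-\|c\|_\infty$ with probability at least $1/2$. Independently, the other coordinates contribute a nonpositive amount with probability at least $1/2$.

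Half-spaces in $\mathbb R^r$ have VC dimension $r+1$. By the uniform convergence theorem of Vapnik and Chervonenkis (1971), some sample of size $O(r)$ approximates the probability of every half-space to within $1/8$. ∎

We also use the Littlewood–Offord inequality of Erdős (1945). If at least $L$ of the real numbers $a_h$ have absolute value greater than $\lambda$, then a sum $\sum_h\pm a_h$ with independent uniform signs lies in any given closed interval of length $2\lambda$ with probability at most $2^{-L}\binom L{\lfloor L/2\rfloor}\le L^{-1/2}$.

### B.3 The lower bound

*Proof of Theorem 2(b).* Fix $t>0$ and $\eta\in(0,1)$, and define the constants
$$L=\lceil\eta^{-2}\rceil,\qquad A=32L^2/\eta,\qquad R=\lceil64A^2L/\eta^2\rceil .$$
Implied constants below may depend on $t$ and $\eta$. Put
$$\varepsilon=t/\sqrt k,\qquad\delta=\varepsilon/R,\qquad d=\lfloor m/2^{LR+1}\rfloor,\qquad P=d\,2^{LR}\le m/2 .$$
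Then $d/\log k\to\infty$.

**Voters.** Let $f_0=f_1=1$ and $f_{\ell+2}=f_{\ell+1}+f_\ell$. Successive partial sums of this sequence grow by a factor of at most $2$. So we can choose $r=O(\log k)$ such that
$$\alpha:=\frac1{f_0+\dots+f_r}\in[A\varepsilon,2A\varepsilon].$$

Let $u=2Rk$. The *ordinary* voters form groups $G_0,\dots,G_r$ with $|G_\ell|=f_\ell u$. Their total number is $N=u/\alpha=\Theta(k^{3/2})$.

There are also $L$ *special* groups $Q_1,\dots,Q_L$ of $4u$ voters each. Each special group is divided into $R$ equal *factions*. Thus $n=(1+o(1))N$, and $k\le n\le k^2$ for large $k$.

**Test issues.** Draw $\theta\in\{\pm1\}^d$ uniformly. Given $\theta$, each ordinary voter $i$ independently draws $y_i\in\{\pm1\}^d$, with independent entries of means $\varepsilon\theta_j$.

There is one test issue for each pair $(j,\tau)\in[d]\times\{\pm1\}^{LR}$. On it, ordinary voter $i$ votes $y_{ij}$ and faction $h$ votes $\tau_h$. This gives $P$ issues.

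**Control issues.** A *template* is a list of vectors in $\{0,\pm1\}^n$ whose supports partition the voters. It consists of a *fixed part* $x^0$ and of *cells* $c^1,c^2,\dots$, where every cell sums to zero. For each $g\in[L]$ we take the following templates.

1. For each residue modulo $3$, the fixed part is $\mathbf 1_{Q_g}$. The cells are $\mathbf 1_{G_{\ell+2}}-\mathbf 1_{G_{\ell+1}}-\mathbf 1_{G_\ell}$ for those $\ell\in\{0,\dots,r-2\}$ with that residue.
2. For each of the following sets $Z$ of size $2u$, the fixed part is $\mathbf 1_{Q_g}-\mathbf 1_Z$. The sets are $G_0\cup G_1$ and the two halves, in some fixed bisection, of each $Q_{g'}$ with $g'\ne g$.

In every template, an even number of voters remains uncovered. They form one more cell, with half of its entries $+1$ and half $-1$. There are $2L^2+2L\le4L^2$ templates. Each has at most $r$ cells, and we pad to exactly $r$ with zero cells.

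For each template and each $\sigma$ in the list from Lemma 5, create a control issue on which the votes are $x^0+\sum_h\sigma_hc^h$. Its margin is at least $2u\ge2A\varepsilon N$.

This gives $O(\log k)=o(P)$ control issues. Replicate them all equally, so that their number lies between $\eta P/2$ and $\eta P$. The total number of issues is at most $(1+\eta)P\le m$.

**The control issues force weight onto the factions.** Fix a delegation rule and a realization of $(C,\omega)$. Extend the weight vector $w$ by zero to non-members, and let $\Lambda$ be the total weight. Let $F$ be the event that either $\Lambda=0$, or some template satisfies
$$\langle w,x^0\rangle<\max_h|\langle w,c^h\rangle| .$$

If a template satisfies this inequality, then by Lemma 5 at least $1/8$ of its issues are decided wrongly. If $\Lambda=0$, then half of all control issues are decided wrongly in expectation. So on $F$ the expected regret from control issues is at least
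$$\frac{\eta P}{2}\cdot\frac1{32L^2}\cdot2A\varepsilon N=\varepsilon NP.\tag{11}$$

Now suppose that $F$ does not occur. Fix $g$ and let $s=w(Q_g)$. The templates of the second kind give $w(G_0)+w(G_1)\le s$, and $w(Q_{g'})\le2s$ for every $g'$. The templates of the first kind give
$$w(G_{\ell+2})\le w(G_{\ell+1})+w(G_\ell)+s .$$
By induction, $w(G_\ell)+s\le2sf_\ell$. Hence $\Lambda\le2s/\alpha+2Ls\le3s/\alpha$ for large $k$.

Every special group therefore contains a faction of weight at least $\alpha\Lambda/(3R)>\delta\Lambda$. For fixed $j$, the weighted margin $S_{j,\tau}$ is a constant plus the sum of the faction weights signed by $\tau$. The Littlewood–Offord inequality yields the following.

$(*)$ *Outside $F$, for every $j$, at most a fraction $\eta$ of the vectors $\tau$ satisfy $|S_{j,\tau}|\le\delta\Lambda$.*

**The committee cannot learn the biases.** Fix $\tau$ and condition on $V=X|_C$. Let $v_c$ be the vector of member $c$'s votes on the issues $(j,\tau)$, $j\in[d]$. Put $\lambda_i=\sum_cW_{ic}$ and $T_i=\sum_cW_{ic}v_c$.

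For an ordinary non-member, these are functions of $y_i$ alone. For every other voter they are constants, which we regard as functions of a dummy vector $y_i$. So Lemma 4 applies. Define
$$\psi_{j,\tau}(V,\theta)=\mathbb P_\theta(\theta_jS_{j,\tau}\le\delta\Lambda\mid V).$$
The event $\theta_jS_{j,\tau}>0$ implies $(\theta^j)_jS_{j,\tau}\le\delta\Lambda$. Lemma 4 therefore gives
$$\psi_{j,\tau}(V,\theta)+\psi_{j,\tau}(V,\theta^j)+\beta_{j,\tau}(V,\theta)\ge1,\tag{12}$$
where the average of $\beta_{j,\tau}$ over $j$ is uniformly $o(1)$.

The laws of $V$ under $\theta$ and $\theta^j$ differ only in at most $k$ independent signs, whose means are $\varepsilon$ under one law and $-\varepsilon$ under the other. The overlap of the two laws is smallest when there are exactly $k$ such signs. It then equals twice the error probability of the majority test. By the central limit theorem,
$$\sum_V\min\{\mathbb P_\theta(V),\mathbb P_{\theta^j}(V)\}\ge2\Phi(-t)-o(1).$$

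Multiply (12) by this minimum and sum over $V$. In each term on the left, bound the minimum by the probability of $V$ under that term's own parameter. Averaging over $\theta$, $j$ and $\tau$ gives
$$\frac1P\sum_{j,\tau}\mathbb P(\theta_jS_{j,\tau}\le\delta\Lambda)\ge\Phi(-t)-o(1).$$
Let $\pi=\frac1P\sum_{j,\tau}\mathbb P(\theta_jS_{j,\tau}<0)$. Combining the last bound with $(*)$, we obtain
$$\pi+\mathbb P(F)\ge\Phi(-t)-\eta-o(1).\tag{13}$$

**Adding up the regret.** Let $z^*$ equal $+1$ on control issues and $\theta_j$ on test issue $(j,\tau)$. The regret of an outcome $z$ is at least
$$\mathrm{SC}(z)-\mathrm{SC}(z^*)=\sum_{e:\,z_e\ne z_e^*}z_e^*M_e .$$
On a test issue, $z_e^*M_e\ge\varepsilon N-|M_e-\varepsilon N\theta_j|$. Bounding the contributions of the ordinary voters and of the factions by their root mean squares gives
$$\frac1P\sum_{j,\tau}\mathbb E|M_{j,\tau}-\varepsilon N\theta_j|\le\sqrt N+\frac{4u}R\sqrt{LR}\le(\eta+o(1))\,\varepsilon N .$$
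Here we used $u\le2A\varepsilon N$, the choice of $R$, and $\sqrt N=o(\varepsilon N)$.

By (11) and (13), the expected regret is therefore at least
$$\varepsilon NP\big(\pi+\mathbb P(F)-\eta-o(1)\big)\ge\varepsilon NP\big(\Phi(-t)-2\eta-o(1)\big).$$
This holds uniformly over rules and over realizations of $(C,\omega)$. For $2\eta<\Phi(-t)$, Lemma 1 gives
$$\liminf_{k\to\infty}\sqrt k\,\Delta(k,m)\ge\frac{2t\,(\Phi(-t)-2\eta)}{1+\eta}.$$
Let $\eta\to0$ and maximize over $t$. ∎

## C Proofs for Section 5

*Proof of Proposition 3.* Let $\mu=\frac1n\sum_ix_i$. Put $a_i=w_i-1/n$, where $w_i=0$ for non-members. Since $\sum_ia_i=0$,
$$\Big\|\sum_cw_cx_c-\mu\Big\|_2^2=-2\sum_{i,i'}a_ia_{i'}\,d_H(x_i,x_{i'}),$$
where $d_H$ is the Hamming distance. So the objective depends only on distances.

Let $\nu=\sum_cw_cx_c$ at the optimum, and put $v=\mu-\nu$. Then $\nu$ is the projection of $\mu$ onto the members' convex hull. Call voter $i$ a *violator* if $\langle v,x_i-\nu\rangle>0$. No member is a violator, and adding a violator to the committee changes the projection.

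Consider any set of $k+1$ voters. By Carathéodory's theorem, the projection of $\mu$ onto their convex hull is a convex combination of at most $m+1$ of them. Removing any other voter leaves it unchanged. By symmetry, the expected fraction of violators is at most $(m+1)/(k+1)$.

Now $\|v\|_2^2=\frac1n\sum_i\langle v,x_i-\nu\rangle$, and each term is at most $2\sqrt m\,\|v\|_2$. Only violators contribute positive terms. Hence
$$\mathbb E\|v\|_2\le\frac{2\sqrt m\,(m+1)}{k+1}\le\frac{4m^{3/2}}k .$$
Comparison with equal weights also gives
$$\mathbb E\|v\|_2^2\le\frac1k\sum_e(1-\mu_e^2)\le\frac{4\,\mathrm{OPT}}{nk}.$$

A wrongly decided issue has $|\mu_e|\le|v_e|$. Such issues with $|\mu_e|\ge1/2$ therefore contribute at most $2n\|v\|_2^2$ to the regret. There are at most $4\,\mathrm{OPT}/n$ issues with $|\mu_e|<1/2$, and each contributes at most $n\|v\|_2$. The expected regret is thus at most
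$$\Big(\frac8k+\frac{16m^{3/2}}k\Big)\mathrm{OPT}\le\frac{24m^{3/2}}k\,\mathrm{OPT}.\qquad∎$$
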